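# How Sparse Can Belief Points Be in POMDPs?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Point-based value iteration (PBVI) for partially observable Markov decision processes (POMDPs) runs faster when each belief point has at most $k$ non-zero values. We prove a lower bound on the resulting loss in computed value at the initial belief. It holds for any number of belief points, chosen with full knowledge of the model and changed at every iteration. With horizon $h$, $z\geqslant2$ observations, and rewards in $[0,1]$, the worst-case support size needed for error $\epsilon$ is of order $h^5z\log z/\epsilon^2$. This is tight up to constants when $z\geqslant h$, and up to $O(\log^2h)$ otherwise. The result assumes a sufficiently large $h$, a discount factor of at least $1-1/h$, between $8hz$ and $z^{hz}$ actions, and an error between $z^{-c_1h}$ and $c_1h/\log h$ for a small constant $c_1>0$. The number of states is unrestricted. If one set of points must serve all iterations, the lower bound still applies, and our upper bound on the support size grows by a factor of $h$.**

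## I. Introduction

Point-based POMDP solvers [1] spend much of their time on dot products between beliefs and α-vectors. Wray and Zilberstein [2] reduce this cost with the *σ-approximation*, which keeps the $k$ largest values of each belief and renormalizes. They show that this gives a closest $k$-sparse belief in the 1-norm, and they bound the added error of PBVI by the discarded probability mass.

Their bound is weak when beliefs are spread over many states. Yet a belief point need not resemble the true belief, since its only purpose is to select a good α-vector. A better method might inspect the model, reweight states, mix unrelated states, or replace one belief by many sparse ones. We ask how much all such methods can achieve.

We compare the computed value with that of a policy graph having $r$ nodes per time step. With $m$ actions, sampling achieves a loss of

$$O\Big(h^2\sqrt{(\log m+z\log r)/k}\Big).$$

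Our main result is a POMDP on which *every* choice of $k$-sparse points loses

$$\Omega\Big(\tfrac1d\min\big\{h,\;h^2\sqrt{z\log r/k}\big\}\Big),\qquad d=\lceil\log_z\log_2r\rceil .$$

It requires $z\geqslant2$, $m\geqslant8hz$, a discount factor of at least $1-1/h$, and $(hkz)^C\leqslant r\leqslant z^h$ for an absolute constant $C$. If also $z\geqslant\log_2r$ and $m\leqslant r^z$, then no compression method improves on sampling by more than a constant factor in the worst case. Taking $r=z^h$ compares against the optimal policy and gives the fifth power of the horizon.

The upper bound rests on known ideas. Poupart, Ortiz, and Boutilier [3] analyze the selection of α-vectors from sampled beliefs. The closest work is Monte Carlo value iteration by Bai *et al.* [4], whose sampling error has essentially the form above. Lim *et al.* [5] give upper bounds for particle belief approximations, and Du *et al.* [6] give a lower bound for a particular particle filter. To our knowledge, no earlier lower bound of this kind covers arbitrary choices of sparse belief points.

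For a single decision, random matrices are known to obstruct sparse approximation at the scale $\sqrt{\log r/k}$. See Althöfer [7] and Klein and Young [8], whose idea we adapt in Lemma 1. The new difficulty is that PBVI creates its own α-vectors, so a well-chosen belief set could avoid creating misleading ones. Our construction forces many misleading vectors to exist and makes them cause a fresh loss in each of $\Omega(h/d)$ rounds.

Section II defines sparse point-based updates. Section III proves the two bounds. Section IV derives the required support size and compares it with the σ-approximation, and Section V concludes.

## II. Background

A POMDP $\langle S,A,\Omega,T,O,R\rangle$ has $n$ states, $m$ actions, and $z$ observations. Action $a$ in state $s$ earns $R(s,a)$, leads to $s'$ with probability $T(s,a,s')$, and then yields $\omega$ with probability $O(a,s',\omega)$. Time runs over $t=0,\ldots,h-1$, the discount factor is $\gamma\in(0,1]$, and the initial belief is $b^0$. We write $[N]=\{1,\ldots,N\}$. A vector is *$k$-sparse* if it has at most $k$ non-zero values.

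A *policy graph of width $r$* has one start node and at most $r$ nodes at each time. A node specifies an action and a successor for each observation. We denote the value of a graph $\pi$ by $V^\pi(b^0)$. Width $z^h$ suffices to attain the optimal value $V^*(b^0)$.

### A. Point-Based Updates on Sparse Beliefs

We index sets of α-vectors by time, starting from $\Gamma_h=\{0\}$. Any other constant initial vector would lead to the same choices. An action $a$ and vectors $\beta_\omega\in\Gamma_{t+1}$ define the *candidate*

$$\alpha(s)=R(s,a)+\gamma\sum_{s',\omega}T(s,a,s')O(a,s',\omega)\beta_\omega(s').$$

A *backup* at $b$ is any candidate maximizing $\alpha\cdot b$. Every backup satisfies

$$\beta_\omega\in\operatorname*{argmax}_{\beta\in\Gamma_{t+1}}\beta\cdot w_\omega,\qquad w_\omega(s')=O(a,s',\omega)\sum_sT(s,a,s')b(s).\tag{1}$$

A *$k$-sparse run* chooses, for $t=h-1,\ldots,0$, a non-empty finite list $\hat B_t$ of $k$-sparse beliefs, and lets $\Gamma_t$ consist of their backups. The beliefs need not be reachable, and ties may be broken arbitrarily. The value of the run is

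$$\hat V(b^0)=\max_{\alpha\in\Gamma_0}\alpha\cdot b^0 .$$

The run is *fixed* if all the lists are equal, as in σ-PBVI [2].

We identify each vector with the policy tree that produced it. Thus, the time-$t'$ subtrees of a member of $\Gamma_t$ belong to $\Gamma_{t'}$.

## III. The Cost of Sparse Belief Points

### A. Selection by Sampling

We first establish the benchmark that the lower bound will match. The proof combines the counting argument of [4] with the use of a reference policy's state distributions [9]. The fixed case adds a description-length argument from adaptive data analysis [10].

**Proposition 1 (Upper Bound):** Let rewards lie in $[0,1]$, and let $\pi$ have width $r$. Some $k$-sparse run with at most $r$ points per iteration satisfies

$$V^\pi(b^0)-\hat V(b^0)\leqslant h^2\sqrt{\frac{\ln m+z\ln r}{2k}}.\tag{2}$$

Some fixed $k$-sparse run with at most $hr$ points satisfies

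$$V^\pi(b^0)-\hat V(b^0)\leqslant h^{5/2}\sqrt{\frac{2(\ln m+z\ln(hr))}{k}}.\tag{3}$$

*Proof:* Delete nodes reached with probability zero, redirecting their incoming edges arbitrarily. Let $p_v$ be the probability of reaching node $v$, and let $b_v$ be the state distribution conditioned on that event. Independently for each node, let $\hat b_v$ be the empirical distribution of $k$ samples from $b_v$. For (2), use the points of the time-$t$ nodes at time $t$. For (3), use all points at all times. Break ties deterministically.

Let $\alpha_v$ be the backup at $\hat b_v$ at the time of $v$. Let $\alpha_v^\circ$ be the candidate formed from the action of $v$ and the vectors $\alpha_{v'}$ of its successors. Set $e_v=(\alpha^\circ_v-\alpha_v)\cdot b_v$ and $J_t=\sum_{v\text{ at }t}p_v\,\alpha_v\cdot b_v$, with $J_h=0$. The sum $\sum_{v\text{ at }t}p_v\,\alpha_v^\circ\cdot b_v$ equals the expected reward of $\pi$ at time $t$ plus $\gamma J_{t+1}$. Telescoping gives

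$$V^\pi(b^0)-\hat V(b^0)\leqslant V^\pi(b^0)-J_0=\sum_t\gamma^t\sum_{v\text{ at }t}p_ve_v.$$

Since $\alpha_v$ is maximal at $\hat b_v$, we have $e_v\leqslant(\alpha_v-\alpha_v^\circ)\cdot(\hat b_v-b_v)$. For any fixed family of $P$ vectors in $[0,h]^n$ and either sign, Hoeffding's lemma gives

$$\mathbb E\max_\alpha\big(\pm\alpha\cdot(\hat b_v-b_v)\big)\leqslant h\sqrt{\ln P/(2k)}.\tag{4}$$

For (2), condition on the samples of later nodes. This fixes $\alpha_v^\circ$, whose term has mean zero, and a family of at most $P=mr^z$ candidates. Hence (4) bounds $\mathbb Ee_v$.

For (3), condition on the samples of all other nodes. Each backup at $\hat b_v$ chooses an action and $z$ indices from a list of length at most $hr$. The sequence of these choices determines the run. Both $\alpha_v$ and $\alpha_v^\circ$ therefore belong to a fixed family of size at most $P=(m(hr)^z)^h$, so twice (4) bounds $\mathbb Ee_v$.

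Summing proves both bounds in expectation, and hence for some choice of samples. ■

### B. Construction of the Hard POMDP

The agent is told that it is either a *speaker* or a *worker*. A speaker is paid for spelling its name, so a good run must retain policies that spell many names. A worker earns a small bonus in each round that it works. It may instead quit and spell a name, which is a bet on a hidden seed. Every bet has mean near zero, but on a sparse set of seeds some bet looks better than the bonus. A randomized test after each bonus prevents different workers from sharing a policy that works.

Let $C$ be a sufficiently large absolute constant, and assume

$$z\geqslant2,\qquad m\geqslant8hz,\qquad1-1/h\leqslant\gamma\leqslant1,\qquad(hkz)^C\leqslant r\leqslant z^h.\tag{5}$$

In particular, $h\geqslant C$. Define

$$D=\lfloor\tfrac1{20}\log_2r\rfloor,\qquad N=2^D,\qquad g=\lfloor D/8\rfloor,\qquad\kappa=\Big\lceil\frac{2k}{zg}\Big\rceil,$$

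$$k_0=g\kappa,\qquad\tau=\frac1{4\sqrt\kappa},\qquad c=\min\Big\{\frac\tau4,\frac1{3h}\Big\}.$$

Then $N\geqslant(hkz)^{C/20}/2$, $\kappa\leqslant k$, and $2k/z\leqslant k_0\leqslant k+D$. Lemma 1 supplies bets that remain misleading when half of the names are removed.

**Lemma 1 (Bets):** There are matrices $F_1,\ldots,F_N\in\{\pm1\}^{N\times N}$ with the following properties.

1. Every row of every $F_i$ has average in $[-c,c]$.
2. For every $Q\subseteq[N]$ with $|Q|\geqslant N/2$, at least $N/2$ indices $i$ are *misled by $Q$*, meaning that every non-negative $k_0$-sparse $w\in\mathbb R^N$ satisfies

$$\max_{j\in Q}\Big|\sum_sw_sF_i(j,s)\Big|\geqslant\tau\|w\|_1.$$

*Proof:* Choose all entries independently and uniformly. Since $c\geqslant1/(16h\sqrt k)$, the first property fails with probability at most $2N^2e^{-c^2N/2}<1/2$.

Fix a $k_0$-sparse probability vector $w$ and a row $j$ of $F_i$. Split the support of $w$ into $g$ groups of size at most $\kappa$. The sum $X=\sum_{s\in G}w_sF_i(j,s)$ over a group $G$ is symmetric and satisfies $\mathbb EX^4\leqslant3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,

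$$X\geqslant\|w_G\|_2/2\geqslant\|w_G\|_1/(2\sqrt\kappa).$$

The groups are independent, so the full sum is at least $2\tau$ with probability at least $16^{-g}\geqslant N^{-1/2}$.

The $k_0$-sparse probability vectors contain a $\tau$-net in the 1-norm of size at most $N^{k_0}(3/\tau)^{k_0}\leqslant N^{2k_0}$. If every net point has a row in $Q$ with sum at least $2\tau$, then $i$ is misled. For fixed $Q$, an index therefore fails to be misled with probability at most

$$N^{2k_0}e^{-\sqrt N/2}\leqslant2^{-6}.$$

These events are independent across $i$. More than half occur with probability at most $2^N(2^{-6})^{N/2}=2^{-2N}$. A union bound over $Q$ shows that the second property fails with probability at most $2^{-N}<1/2$. ■

Next, let $d=\lceil\log_z\log_2r\rceil$. Choose *answer keys* $E_1,\ldots,E_N:[z]^d\to[16]$, any two of which agree on at most half of their inputs. They can be chosen greedily, because each key excludes at most $2^{z^d}16^{z^d/2}=8^{z^d}$ of the $16^{z^d}$ functions, and $2^{z^d}\geqslant N$. Set

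$$\ell=\lceil\log_z3N\rceil,\qquad L=\Big\lfloor\frac h{4(d+3)}\Big\rfloor,\qquad t^*=2\ell+L(d+3),\qquad M=\sum_{t=t^*}^{h-1}\gamma^t.$$

By (5), we have $\ell\leqslant h/8$, $d\leqslant\log_2h+2$, and $\gamma^t\geqslant1/3$ for $t<h$. Hence

$$t^*\leqslant h/2,\qquad h/6\leqslant M\leqslant h,\qquad L\geqslant\max\{4,h/(20d)\},\qquad cL\leqslant1.\tag{6}$$

**Actions and states.** An action consists of a *stamp* in $\{0,\ldots,h-1\}$ and a *letter* in $[8z]$. Any remaining actions are duplicates of $(0,1)$. The observations are $[z]$. Unless stated otherwise, the reward is $0$ and the observation is $1$.

There are four absorbing *terminal* states, paying $-15$, $-1$, $0$, and $1$ per step. We call the first one *dead*. Every other state records a time $t<t^*$. It moves to the dead state if the stamp differs from $t$, and otherwise advances as described below. Non-terminal states also record the last observation, so that $O$ has the required form.

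A *name* is a pair $u=(j,y)\in[N]\times\{\pm1\}$. An *idle* state carries a payoff function $\varphi$ from names to $\{-1,0,1\}$.

**Announcement ($\ell$ steps).** The belief $b^0$ gives probability $1/(2N)$ to each worker $i\in[N]$ and $1/(4N)$ to the speaker of each name $u$. The observations spell out this role. Speaker $u$ then becomes idle, with $\varphi$ the indicator of $u$. A worker enters the first round.

**Rounds ($L$ rounds of $d+3$ steps).** Worker $i$ enters each round with a fresh uniform seed $s\in[N]$ and an independent uniform label $\omega\in[z]$, both stored in the state.

1. *Sense.* The label $\omega$ is observed.
2. *Choose.* Letter $1$ means *work*. At time $t$, it erases the seed and pays $cM\gamma^{-t}\leqslant1$. Any other letter means *quit*, and makes the state idle with $\varphi(j,y)=yF_i(j,s)$.
3. *Query.* For $d$ steps, fresh uniform observations are emitted and recorded, forming $q\in[z]^d$.
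4. *Answer.* The worker dies unless the letter is $E_i(q)$.

During the rounds, an idle state only advances its time, except that working kills it. A worker that completes all rounds becomes idle with $\varphi=0$.

**Naming ($\ell$ steps).** The letters are recorded and decoded by a fixed surjection from $[8z]^\ell$ onto names. If they spell $u$, the state at time $t^*$ is the terminal state paying $\varphi(u)$.

**Perturbation.** To handle arbitrary tie-breaking, we make two changes controlled by a small $\lambda>0$. Both apply in *every* state.

- A *work action*, meaning $(t,1)$ for a choose time $t$, costs an additional $\sqrt\lambda$.
- An action stamped with a sense time $t$ has its transition overridden with probability $\lambda$. The process then emits a uniform observation and enters an idle state of time $t+1$ with $\varphi=0$.

The result is a stationary POMDP with $r^{O(1)}$ states and rewards in $[-16,1]$. We rescale the rewards at the end, which changes no backup.

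### C. Theoretical Analysis of the Construction

Fix any $k$-sparse run on the perturbed POMDP. For a time-$t$ tree $\beta$, let $U(\beta,x)$ be $\gamma^t/M$ times its value at state $x$ in the *unperturbed* POMDP. In these units, working earns $c$, spelling $u$ earns $\varphi(u)$, and dying by time $t^*$ contributes at most $-15$. The actual vectors satisfy

$$\gamma^t\beta(x)/M=U(\beta,x)+O(\sqrt\lambda).\tag{7}$$

Constants in terms involving $\lambda$ may depend on the construction, but not on the tree or the run. We choose $\lambda$ last, sufficiently small.

At a choose time $t$, a tree *works* if its first action is $(t,1)$. It *names $u$* if, along the all-ones observation path before time $t^*$, it uses correct stamps, never works, and spells $u$. Lemma 2 shows that a working tree can compete with a naming tree on at most one worker.

**Lemma 2 (Isolation):** Let $t$ be a choose time, and let $\beta\in\Gamma_t$ work. Its value $U$ is the same at all time-$t$ states of worker $i$; denote it by $U_i(\beta)$.

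1. At most one worker has $U_i(\beta)>-2$.
2. If $\nu\in\Gamma_t$ names some $u$, then $\nu(x)>\beta(x)$ at every terminal state, every idle state of time $t$, and every time-$t$ state of a worker with $U_i(\beta)\leqslant-2$.

*Proof:* Working erases the seed, so $U_i(\beta)$ is well defined.

A worker's return is at most $2$, and it is at most $-14$ if the worker does not survive the current round. The tree's answer is a function of $q$, and two keys agree on at most half of the queries. The survival probabilities of two distinct workers thus sum to at most $3/2$. One of them has value at most $\frac34\cdot2-\frac14\cdot14=-2$. This proves the first claim.

At the listed non-terminal states, $U(\nu,x)\geqslant-1$ and $U(\beta,x)\leqslant-2$, so (7) gives the second claim.

For terminal states, let $W(\beta)$ be the sum of $\gamma^{t'}$ over the times $t'$ at which $\beta$ takes a work action along the all-ones path. At a terminal state $x$ paying $R_x$, any time-$t$ tree satisfies

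$$\gamma^t\beta(x)=R_x\sum_{t'=t}^{h-1}\gamma^{t'}-\sqrt\lambda\,W(\beta)+O(\lambda).\tag{8}$$

The same formula holds at every other time. Let $\nu',\beta'\in\Gamma_{t^*}$ be the subtrees of $\nu,\beta$ on the all-ones path. The action of $\nu$ just before $\nu'$ has stamp $t^*-1$. It sends every state to a terminal state and emits observation $1$. By (1), $\nu'$ is maximal in $\Gamma_{t^*}$ for some distribution over terminal states. Then (8) gives $W(\nu')\leqslant W(\beta')+O(\sqrt\lambda)$.

Finally, $W(\nu)=W(\nu')$ and $W(\beta)\geqslant\frac13+W(\beta')$. Applying (8) again yields

$$\gamma^t(\nu(x)-\beta(x))\geqslant\sqrt\lambda/3-O(\lambda)>0.\qquad■$$

A sparse belief cannot devote many states to most labels. We use this to show that a misled worker's bonuses never accumulate.

**Lemma 3 (No Accumulation):** Suppose that, at every choose time $t$, the set $\Gamma_t$ contains a tree naming each $(j,y)\in Q\times\{\pm1\}$. Let $i$ be misled by $Q$. Then, for every sense time $t$ and every $\alpha\in\Gamma_t$, the average of $U(\alpha,\cdot)$ over the seeds and labels of worker $i$ at time $t$ is at most $2c$.

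*Proof:* We use backward induction over rounds. First, consider any $\beta\in\Gamma_{t+1}$ and its average value over the seeds of worker $i$.

If $\beta$ does not work, all later observations equal $1$. It either dies or spells a name independent of the seed, so its average is at most $c$ by Lemma 1.

If $\beta$ works, it earns $c$ immediately. Its continuation is worth at most $2c$ by induction, or at most $0$ upon death or after the last round. Thus $U_i(\beta)\leqslant3c$.

Now let $\alpha$ be a backup at a $k$-sparse belief $\hat b$, with subtrees $\beta_\omega$. If its stamp is not $t$, the worker dies and the claim holds. Otherwise, call $\omega$ *light* if the support of $\hat b$ contains at most $k_0$ time-$t$ states of worker $i$ with label $\omega$. Since $k_0\geqslant2k/z$, at least half of the labels are light.

Suppose that $\omega$ is light and $\beta_\omega$ has average greater than $c$. Then $\beta_\omega$ works, and $c<U_i(\beta_\omega)\leqslant3c$. The vector $w_\omega$ in (1) is supported on terminal states and on worker and idle states of time $t+1$. Its restriction $w$ to worker $i$ involves at most $k_0$ seeds. Since $i$ is misled and both signs $y$ are available, some naming tree $\nu\in\Gamma_{t+1}$ satisfies

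$$\sum_xw(x)\big(U(\nu,x)-U(\beta_\omega,x)\big)\geqslant(\tau-3c)\|w\|_1\geqslant c\|w\|_1.$$

By (7), $\nu\cdot w\geqslant\beta_\omega\cdot w$. By both parts of Lemma 2, $\nu$ is strictly better than $\beta_\omega$ at every other state in the support of $w_\omega$. There is at least one such state, because the perturbation gives an idle state mass at least $\lambda/z$. Hence $\nu\cdot w_\omega>\beta_\omega\cdot w_\omega$, contradicting (1).

Light labels therefore have average value at most $c$, and the others at most $3c$. The overall average is at most $2c$. ■

**Proposition 2 (Lower Bound):** There are absolute constants $C,c_0>0$ with the following property. Under (5), there are a POMDP with $m$ actions, $z$ observations, and rewards in $[0,1]$, an initial belief $b^0$, and a policy graph $\pi$ of width $r$, such that every $k$-sparse run satisfies

$$V^\pi(b^0)-\hat V(b^0)\geqslant\frac{c_0}d\min\Big\{h,\;h^2\sqrt{\frac{z\ln r}k}\Big\},\qquad d=\lceil\log_z\log_2r\rceil.\tag{9}$$

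*Proof:* Let $\pi$ use correct stamps and read the announced role. As a speaker, it never works and spells its name. As a worker, it always works and answers correctly. It needs to remember only the role and the current query, so its width is at most $3Nz^d\leqslant3Nz\log_2r\leqslant r$. In the units of $U$, it earns $1$ as a speaker and $cL$ as a worker.

No tree does better in any role. This is immediate for a speaker. For a worker, the seed at each choose step is uniform given the history. Quitting is therefore worth at most $c$ in expectation, and it forfeits the current bonus and all later ones.

Take any $\alpha\in\Gamma_0$. Say that it *serves* $u$ if, in the unperturbed model, it survives as speaker $u$ and spells $u$. An unserved speaker earns at most $0$. Let $Q$ be the set of $j$ for which both $(j,1)$ and $(j,-1)$ are served.

If $|Q|<N/2$, the unserved speakers have total probability at least $1/8$. The loss relative to $\pi$ is then at least $1/8\geqslant cL/8$.

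If $|Q|\geqslant N/2$, the subtrees of $\alpha$ along the served speakers' paths supply the naming trees required by Lemma 3. By Lemma 1, the misled workers have total probability at least $1/4$. Each earns at most $2c$, so the loss is at least $(cL-2c)/4\geqslant cL/8$.

By (7), the loss in the perturbed model is at least $cLM/9$. Rescaling rewards to $[0,1]$ divides it by $17$. Since $\kappa\leqslant\max\{1,4k/(zg)\}$ and $h$ and $r$ are large,

$$c\geqslant\min\Big\{\frac1{3h},\;\frac1{32}\sqrt{\frac{zg}k}\Big\},\qquad g\geqslant\frac{\log_2r}{200}.$$

Combining these with $LM\geqslant h^2/(120d)$ from (6) proves (9). ■

## IV. Consequences

### A. The Required Number of Non-Zero Values

Fix $m,z,h,\gamma$, and $\epsilon$. Let $k^*$ be the least $k$ such that every POMDP with these parameters and rewards in $[0,1]$, from every $b^0$, admits a $k$-sparse run with $V^*(b^0)-\hat V(b^0)\leqslant\epsilon$.

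**Corollary 1 (Support Size):** Let $z\geqslant2$ and $d=\lceil\log_z(h\log_2z)\rceil$. There is an absolute constant $c_1>0$ such that, if

$$h\geqslant1/c_1,\qquad8hz\leqslant m\leqslant z^{hz},\qquad\gamma\geqslant1-1/h,\qquad z^{-c_1h}\leqslant\epsilon\leqslant c_1h/d,$$

then

$$\frac{c_0^2}{4d^2}\cdot\frac{h^5z\ln z}{\epsilon^2}\;\leqslant\;k^*\;\leqslant\;\Big\lceil\frac{h^5z\ln z}{\epsilon^2}\Big\rceil.$$

Here $d=O(\log h)$ always, and $d\leqslant2$ when $z\geqslant h$.

*Proof:* Set $r=z^h$. The upper bound follows from (2) and $\ln m\leqslant hz\ln z$.

For the lower bound, assume $c_0\leqslant1$, take $c_1\leqslant c_0/2$, and let $k$ be the integer part of the left side. The upper limit on $\epsilon$ gives $k\geqslant1$. The lower limit gives

$$(hkz)^C\leqslant\big(h^6z^{3+2c_1h}\big)^C\leqslant z^h$$

when $c_1$ is small enough. Proposition 2 applies and gives a loss of at least $2\epsilon$. Thus $k^*>k$. ■

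Under the same assumptions, the lower bound also applies to fixed runs, for which (3) shows that $O(h^6z\log z/\epsilon^2)$ non-zero values suffice.

### B. Comparison with the σ-Approximation

For a reward range of $1$ and $\gamma<1$, the error bound of [2] is

$$\frac{\delta_B+2(1-\sigma)}{(1-\gamma)^2}.$$

Here $\delta_B$ is the 1-norm covering radius of the original points in the simplex, and $\sigma$ is the least mass retained by truncation. Truncation moves a belief by at most $2(1-\sigma)$, while the uniform belief is at distance at least $2(1-k/n)$ from every $k$-sparse belief. The numerator is therefore at least $2(1-k/n)$. For $k\leqslant n/2$, the bound exceeds the trivial bound $1/(1-\gamma)$.

The truncation rule itself can also require $k=\Omega(n)$. Take $n$ absorbing states, one observation, and two actions. The first action pays $1$ on $k$ designated states, and the second pays $1$ on the rest. Let $b^0$ be nearly uniform, slightly favoring the designated states. It is the only reachable belief, and its truncation always selects the first action. For $k<n/2$, the loss approaches $(1-2k/n)\sum_{t<h}\gamma^t$.

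Proposition 1 removes this dependence on $n$. Proposition 2 limits what any further change of belief points can gain.

## V. Conclusion

In the parameter range of Corollary 1, point-based backups need $h^5z\log z/\epsilon^2$ non-zero values per belief in the worst case, up to constants when $z\geqslant h$ and up to $O(\log^2h)$ otherwise. Neither knowledge of the model nor additional belief points avoid this cost.

The lower bound concerns the computed value function and the policy trees that its α-vectors represent. It does not cover other update operators, or an agent that tracks exact beliefs and reselects α-vectors online. For $r=z^h$, the hard POMDPs have exponentially many states. It remains open whether the factor $d$ can be removed, and whether fixed belief sets need the sixth power of the horizon.

## References

[1] J. Pineau, G. Gordon, and S. Thrun, "Point-based value iteration: An anytime algorithm for POMDPs," in *Proc. IJCAI*, 2003, pp. 1025–1032.

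[2] K. H. Wray and S. Zilberstein, "Approximating reachable belief points in POMDPs," in *Proc. IROS*, 2017.

[3] P. Poupart, L. E. Ortiz, and C. Boutilier, "Value-directed sampling methods for monitoring POMDPs," in *Proc. UAI*, 2001. arXiv:1301.2305.

[4] H. Bai, D. Hsu, W. S. Lee, and V. A. Ngo, "Monte Carlo value iteration for continuous-state POMDPs," in *Algorithmic Foundations of Robotics IX*, Springer, 2011.

[5] M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin, and Z. N. Sunberg, "Optimality guarantees for particle belief approximation of POMDPs," *Journal of Artificial Intelligence Research*, 2023. arXiv:2210.05015.

[6] S. S. Du, W. Hu, Z. Li, R. Shen, Z. Song, and J. Wu, "When is particle filtering efficient for planning in partially observed linear dynamical systems?" arXiv:2006.05975, 2020.

[7] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra and its Applications*, vol. 199, pp. 339–355, 1994.

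[8] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM Journal on Computing*, vol. 44, no. 4, 2015.

[9] J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider, "Policy search by dynamic programming," in *Proc. NIPS*, 2003.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. NIPS*, 2015.
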